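# Deciding the Need for Quantifiers in Recursion-Free Horn Clauses over Integers and Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that decides whether a recursion-free system of Constrained Horn Clauses (CHCs) over linear integer arithmetic and extensional integer arrays has a quantifier-free solution. Constraints are quantifier-free, and the language has no *diff* or division function. First, we show that such a solution exists exactly when there is no *obstruction*: a symbolic counterexample in which memory that the arguments of a call cannot name may change across the call. Second, we bound the size of obstructions, and show that the problem is coNP-complete for interpolation and coNEXPTIME-complete for recursion-free systems. Third, we give a refinement loop that returns a solution or an obstruction. Finally, we show that universal quantifiers destroy decidability. Over the standard model, existence of a solution is $\Pi^1_1$-complete for recursion-free systems with any fixed number $k\ge1$ of universal integer quantifiers, for interpolation with any fixed $k\ge2$, and for linear recursive systems with no bound on $k$.

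## I. Introduction

Finding quantifier-free summaries that exclude all errors up to a given recursion depth is the basic step of compositional model checkers such as Spacer [2]. Over Linear Integer Arithmetic (LIA), these summaries exist whenever the program is safe up to that depth. This fails when the heap is modeled by the extensional theory of arrays (ARR), because a safe program with a single call may already need quantifiers [3], [4], [5].

Komuravelli, Bjørner, Gurfinkel and McMillan [1] extended Spacer to ARR+LIA using Model Based Projection (MBP). They observed that this theory has no finite MBP, so their algorithm can diverge at a fixed depth. Divergence has two possible causes. The search may be missing a quantifier-free proof, or there may be none. They offered heuristics against the first cause and left universally quantified invariants to future work. Other approaches add symbols [6], [7] or quantifiers [9] to the proof language. To our knowledge, no procedure was known that decides whether a given problem needs such an extension, even for a single interpolant.

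We give such a procedure for all recursion-free CHCs over integers and integer arrays, and hence for recursive programs at each fixed depth. A quantifier-free formula can inspect only those cells whose addresses it can write as terms. We turn a spurious counterexample into one with symbolic addresses, and use integer linear algebra to find which addresses have names. This yields either new terms, drawn from a finite set known in advance, or a certificate that no terms suffice.

One might hope to continue by deciding whether one universal quantifier suffices, then two, and so on. We show that this is impossible. For quantifier-free $A$ and $B$, deciding whether an interpolant exists is coNP-complete with no quantifiers, $\Pi^1_1$-complete with a fixed number $k\ge2$ of universal quantifiers, and coNP-complete again with arbitrarily many.

In summary, we (a) characterize the recursion-free systems that have quantifier-free solutions and determine the complexity of recognizing them (Sec. III), (b) give a refinement loop and apply it to Spacer at a fixed depth (Sec. IV), and (c) prove the undecidability results for universal solutions (Sec. V). All proofs are in the appendices.

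## II. Preliminaries

There are two sorts, interpreted as $\mathbb Z$ and as the set of all functions $\mathbb Z\to\mathbb Z$. Terms are built from variables, numerals, addition, multiplication by numerals, reads $a[i]$ and writes $\mathit{wr}(a,i,v)$. Atoms are equalities of either sort, inequalities, and divisibility by numerals. Numerals are written in binary.

For a finite set $V$ of integer terms, the *partial equality* $a=_Vb$ says that $a$ and $b$ agree outside the values of $V$ [10]. It is quantifier-free, since it says that writing $a[t]$ into $b$ at every $t\in V$ gives $a$.

A CHC has the form $\mathit{head}\gets P_1(\bar z_1),\dots,P_r(\bar z_r),\varphi$. The constraint $\varphi$ is quantifier-free, and the head is an atom $P_0(\bar z_0)$ or, in a *query*, $\bot$. We may assume that arguments are variables. A finite system of CHCs is

- *linear* if always $r\le1$;
- *recursion-free* if its predicate dependency graph is acyclic;
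- *safe* if some interpretation of the predicates, called a *solution*, makes all clauses valid.

A *$\forall^k$ solution* defines every predicate by a formula $\forall i_1\dots i_k\cdot\psi$, with integer $i_1,\dots,i_k$ and quantifier-free $\psi$. A solution is *quantifier-free* if it is $\forall^0$, and *universal* if it is $\forall^k$ for some $k$.

An *interpolation pair* is a system $P(\bar z)\gets A$, $\ \bot\gets P(\bar z),B$. Every safe pair has a universal solution: project the local arrays of $B$ by [1, Thm. 1], which leaves only existential integer quantifiers, and negate.

A *cube* is a conjunction of linear inequalities over integer variables, reads $v=a[i]$, and partial equalities $a=_{\bar\imath}b$, where all arguments are variables. Every constraint is equivalent to a disjunction of cubes of polynomial size, with fresh variables existentially quantified. To obtain them, name all subterms, choose truth values for the atoms, express divisibility by quotients and remainders, and use

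$$b=\mathit{wr}(a,i,v)\ \equiv\ b=_ia\land v=b[i],\qquad a\ne b\ \equiv\ \exists j\cdot a[j]<b[j]\lor a[j]>b[j].$$

A *derivation* is a finite tree whose nodes carry a clause and one of its cubes, with variables renamed apart. The root carries a query. Each node has one child for each body atom, and the child's head has the predicate of that atom.

A *valuation* assigns values to all variables of a derivation and satisfies all its cubes. It gives each edge two *states*, or tuples of argument values: the *caller state* in the parent and the *callee state* in the child. It is a *counterexample* if these coincide on every edge. A system is safe exactly when it has no counterexample.

## III. Quantifier-Free Solutions for ARR+LIA

### A. Vocabularies

Consider a predicate with integer parameters $\bar x$ and array parameters $\bar a$. Up to arithmetic normalization, its write-free integer terms have the form

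$$t=c_0+\sum_l c_lx_l+\sum_l d_l\,a_l[t_l],\tag{1}$$

with integer coefficients, $a_l\in\bar a$, and each $t_l$ again of this form. A *vocabulary* $V$ is a finite set of such terms that contains the $t_l$ of each of its members. The *$V$-observation* of a state consists of

- the values of $\bar x$;
- the values $a[t]$, for $a\in\bar a$ and $t\in V$;
- the truth values of $a=_Vb$, for $a,b\in\bar a$.

It determines the value of each term in $V$. It also determines the $W$-observation for every vocabulary $W\subseteq V$. Indeed, $a=_Wb$ holds exactly when $a=_Vb$ holds and every $t\in V$ with $a[t]\ne b[t]$ has the value of a term in $W$.

We also write $V$ for a family with one vocabulary per predicate. A *$V$-run* is a valuation in which the two states of every edge have the same $V$-observation.

**Lemma 1.** *The truth of any quantifier-free formula is determined by the $V$-observation, for some vocabulary $V$. Consequently, a system with a quantifier-free solution has no $V$-run, for some $V$.*

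**Lemma 2.** *Given a recursion-free system and a family $V$, one can compute a $V$-run if there is one, and a quantifier-free solution otherwise.*

It remains to decide whether some vocabulary excludes all runs.

### B. Obstructions

Every concrete address is named by a numeral. To speak of addresses without names, we use the group of affine forms

$$\Lambda=\mathbb Z+\mathbb Z\lambda_1+\dots+\mathbb Z\lambda_d$$

in finitely many parameters. A *symbolic valuation* of a derivation gives each integer variable a form, and each array variable a function $\Lambda\to\Lambda$ that is $0$ outside a finite set. It must satisfy the reads and partial equalities of the cubes. For each inequality $t\ge0$, all coefficients of the form assigned to $t$, including the constant, must be non-negative.

The *scope* of a symbolic state $(\bar x,\bar a)$ is the least subgroup $G\subseteq\Lambda$ that contains $1$ and $\bar x$ and is closed under every $a\in\bar a$. Every term (1) has its symbolic value in $G$.

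An *obstruction* is a derivation with a symbolic valuation that meets three conditions on every edge, where $G$ is the scope of the caller state:

1. The two states have the same integer arguments.
2. Corresponding arrays of the two states agree on $G$.
3. Two arrays of the caller state agree outside $G$ if and only if the corresponding arrays of the callee state do.

For example, take a procedure that clears one cell, chosen subject to a guard $\gamma$:

$$\mathit{Clr}(x,a,b)\gets\gamma(x,i),\ b=\mathit{wr}(a,i,0)\qquad\bot\gets\mathit{Clr}(x,a,b),\ a[j]=0,\ b[j]>0.\tag{2}$$

This pair is safe for every $\gamma$. If $\gamma$ is $x\le i\le x+9$, a disjunction of ten array equalities solves it.

If $\gamma$ is $0\le i\le x$, there is an obstruction. Put $x=\lambda_1+\lambda_2$ and $i=j=\lambda_1$, and let $\delta$ be $1$ at $\lambda_1$ and $0$ elsewhere. The callee has $(a,b)=(\delta,0)$ and the caller has $(a,b)=(0,\delta)$. The scope is $\mathbb Z+\mathbb Z(\lambda_1+\lambda_2)$, which does not contain $\lambda_1$.

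**Lemma 3.** *A system with an obstruction has a $V$-run for every $V$.*

Scopes are computed by a procedure $\mathrm{Names}(\sigma,F)$. Here $\sigma=(\bar x,\bar a)$ is a symbolic state, and $F$ is a finite set of forms outside which its arrays are $0$. Start with the generating terms $1,\bar x$. While some unnamed $f\in F$ is an integer combination of the values of the generators, let $t_f$ be that combination of the generators, and add $a[t_f]$ as a generator for every $a\in\bar a$.

On termination, the group generated by these values is closed under $\bar a$, so it equals $G$. The procedure returns the vocabulary $\{t_f:f\in F\cap G\}$. Each test is a system of linear equations over $\mathbb Z$ whose entries come from $\sigma$ and $F$. Such systems are solvable in polynomial time [11, Ch. 5], so Names runs in polynomial time when subterms are shared.

### C. Model Based Lifting

To extract an obstruction from a run, we use a standard decomposition [11, Chs. 16–17].

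**Lemma 4.** *Let $z$ be an integer solution of an integer system $Az\ge c$ with $q$ unknowns. One can compute $z=\beta+\sum_{l=1}^d\mu_l\pi_l$, where $d\le q$, $\mu_l\in\mathbb N$, $A\beta\ge c$ and $A\pi_l\ge0$. The vectors $\beta,\pi_l$ are integral, and their size is polynomial in that of $(A,c)$, independently of $z$.*

**Algorithm 1:** $\mathrm{Lift}(T,M)$, for a valuation $M$ of a derivation $T$.

1. Let $Y$ consist of the integer variables of $T$ and a new unknown $v_{a,i}$ for each array variable $a$ and integer variable $i$ of $T$. Set $M(v_{a,i})=M(a[i])$.
2. Let $S$ consist of the inequalities of all cubes and all equations $y=y'$ over $Y$ that hold in $M$.
3. Decompose the solution $M|_Y$ of $S$ by Lemma 4. Put $\hat y=\beta_y+\sum_l(\pi_l)_y\lambda_l$ for $y\in Y$.
4. Let $a\sim b$ if $M(a)$ and $M(b)$ agree outside the values of the integer variables of $T$. Number the classes of $\sim$.
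5. Take a new parameter $\omega$. Put $\hat a(\hat\imath)=\hat v_{a,i}$, let $\hat a(\omega)$ be the number of the class of $a$, and let $\hat a$ be $0$ elsewhere. Call the resulting assignment $\hat M$.
6. For each edge $e$, let $W_e=\mathrm{Names}(\sigma_e,F)$. Here $\sigma_e$ is the caller state of $e$ in $\hat M$, and $F$ consists of $\omega$ and the forms $\hat\imath$ of the integer variables of $T$.
7. Return $\hat M$ and the vocabularies $W_e$.

Lines 1–3 replace the numbers in $M$, which may be arbitrarily large, by small forms with the same pattern of equalities. Lines 4–5 record all remaining differences between arrays at one address that no scope contains. Line 6 names the addresses that are in scope.

**Lemma 5.** *There is a polynomial $\rho$ such that, for $T$ of size at most $n$, $\hat M$ is a symbolic valuation of size at most $\rho(n)$, and each $W_e$ has at most $n$ terms, with coefficients of at most $\rho(n)$ bits. If the two states of every edge $e$ have the same $W_e$-observation in $M$, then $(T,\hat M)$ is an obstruction.*

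**Correctness and Complexity.** For each predicate, let $V_n$ be the union of all vocabularies with at most $n$ terms and coefficients of at most $\rho(n)$ bits. For arity at most $n$, each such vocabulary is described by polynomially many bits, so $|V_n|\le2^{n^{O(1)}}$.

**Theorem 1.** *Let $\mathcal C$ be recursion-free, and let $n$ bound the size of $\mathcal C$ and of its derivations. The following are equivalent:*

1. *$\mathcal C$ has a quantifier-free solution.*
2. *$\mathcal C$ has no obstruction.*
3. *$\mathcal C$ has no obstruction whose valuation has size at most $\rho(n)$.*
4. *$\mathcal C$ has no $V_n$-run.*

**Theorem 2.** *Existence of a quantifier-free solution is coNP-complete for interpolation pairs and for linear recursion-free systems. It is coNEXPTIME-complete for recursion-free systems. The lower bounds hold even for systems known to be safe.*

## IV. The Refinement Framework

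### A. Solving recursion-free CHCs

There is no need to construct $V_n$, since its terms can be found on demand.

**Algorithm 2:** $\mathrm{Solve}(\mathcal C)$.

1. Let every vocabulary in $V$ be empty.
2. Apply Lemma 2. If it gives a solution, return that solution.
3. Otherwise it gives a $V$-run $M$ on a derivation $T$. Compute $\mathrm{Lift}(T,M)$.
4. If $(T,\hat M)$ is an obstruction, return it.
5. Add each $W_e$ to the vocabulary of the predicate of $e$, and go to line 2.

Line 2 solves an array-free system with the same call structure as $\mathcal C$. Line 3 examines a single derivation.

**Theorem 3.** *For $\mathcal C$ and $n$ as in Theorem 1, Solve terminates within $2^{n^{O(1)}}$ iterations. It returns a quantifier-free solution if one exists, and an obstruction otherwise.*

### B. Instantiation for Spacer

In [1], a program is given by formulas $\mathit{init}$, $\mathit{tr}$ and $\mathit{bad}$. Its verification conditions at depth $N$ form the recursion-free system $\mathcal C_N$:

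$$\begin{aligned}
\mathit{Inv}_l(\bar x)&\gets\mathit{init}(\bar x)&&(0\le l\le N)\\
\mathit{Inv}_{l+1}(\bar x')&\gets\mathit{Inv}_l(\bar x),\mathit{Inv}_l(\bar x^o),\mathit{tr}(\bar x,\bar x^o,\bar x')&&(0\le l<N)\\
\bot&\gets\mathit{Inv}_N(\bar x),\mathit{bad}(\bar x).
\end{aligned}$$

Spacer raises its bound beyond $N$ only when its may summaries solve $\mathcal C_N$. If quantifier-free summaries of this kind exist, Solve computes them. Otherwise it returns an obstruction. This certifies that no projection or interpolation procedure producing quantifier-free summaries in our language can take Spacer past depth $N$. It also certifies that the program has no quantifier-free invariant, since one would solve $\mathcal C_N$.

The depth bound cannot be dropped. Existence of a quantifier-free invariant is undecidable even without arrays [13].

## V. Universally Quantified Solutions

**Theorem 4.** *The following problems are $\Pi^1_1$-complete, and remain hard for systems known to be safe:*

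- *(a) for each fixed $k\ge2$, whether an interpolation pair has a $\forall^k$ solution;*
- *(b) whether a recursion-free system has a $\forall^1$ solution, even with one predicate and two clauses;*
- *(c) whether a linear, possibly recursive, system has a universal solution.*

Thus the least number of universal quantifiers in an interpolant is not computable, although we can decide whether it is zero. Part (c) limits every method for inferring universal invariants. For any sound, recursively enumerable proof system, some linear system has universal solutions, but none that can be proved to be a solution. Otherwise the problem in (c) would be recursively enumerable.

### A. Modeling computations in the heap

It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with zero counters, can visit its initial location infinitely often [14].

We represent a configuration by five integers. The first three are $2^l,2^{y_1},2^{y_2}$, for location $l$ and counters $y_1,y_2$, where the initial location is $0$. Counter operations become doubling, halving and comparison with $1$. The fourth is a *clock*, which must strictly increase. The fifth is a non-negative *timer*, which must strictly decrease except on steps from the initial location.

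This gives a quantifier-free LIA formula $\mathit{Step}(\bar u,\bar u')$. An *execution* is an infinite $\mathit{Step}$-sequence from $\bar u_0=(1,1,1,1,1)$. One exists exactly when the machine can visit its initial location infinitely often. In that case there is one whose entries are all powers of two: use clock $2^j$ at step $j$, and timer $2^r$ when the initial location is $r$ steps away.

Consider states $\bar z=(m,a,b,\bar c,\mathit{nx})$, where $m$ is an integer, $a,b,\mathit{nx}$ are arrays, and $\bar c$ consists of five arrays. Write $\mathit{mark}(v)=a[v]-b[v]$, and call $v$ *marked* if this is non-zero. A cell with mark $p>0$ is a list node of *phase* $p$. A cell with mark $-p$ is a *key* for that phase. The link leaving a node is stored at the sum of its address and the address of its key.

Let $p\oplus1$ be $1$ if $p=m$, and $p+1$ otherwise. With $v'=\mathit{nx}[s+v]$, define

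$$\begin{aligned}
\mathit{Next}(s,v)\equiv{}&\mathit{mark}(v')=\mathit{mark}(v)\oplus1\land\mathit{Step}(\bar c[v],\bar c[v']),\\
L(s,v)\equiv{}&\big(\mathit{mark}(v)>0\land\mathit{mark}(s)=-\mathit{mark}(v)\big)\Rightarrow\mathit{Next}(s,v).
\end{aligned}$$

Using an auxiliary array $\mathit{key}$ and an integer $q$, also define

$$\begin{aligned}
H(v)\equiv{}&\big(\mathit{mark}(v)<0\Rightarrow\mathit{mark}(v)\ne-q\land v=\mathit{key}[-\mathit{mark}(v)]\big)\land{}\\
&\big(\mathit{mark}(v)>0\land\mathit{mark}(v)\ne q\Rightarrow\mathit{Next}(\mathit{key}[\mathit{mark}(v)],v)\big).
\end{aligned}$$

Under $H$, phase $q$ has no key, so lists may end there. We call a state

- *lawful* if $\forall s,v\cdot L(s,v)$;
- *$K$-bounded* if at most $K$ cells are marked and $\forall v\cdot H(v)$ holds for some $\mathit{key}$ and $q$;
- *armed* if $m\ge1$, all phases $1,\dots,m$ have keys, and some $v$ has mark $1$ and $\bar c[v]=\bar u_0$.

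**Lemma 6.** *The formula $\forall v\cdot H(v)$ implies lawfulness. If some state is lawful and armed, then an execution exists. No $K$-bounded state is armed.*

If there is no execution, lawfulness therefore separates the bounded states from the armed ones using two quantifiers. The main step is the converse, which must rule out every formula with $k$ quantifiers, whatever terms it uses.

**Lemma 7.** *Suppose an execution exists. Let $k\ge1$ and $K=(k+1)^3+k+1$. Every $\forall^k$ formula that holds in all $K$-bounded states holds in some armed state with $m=k+1$.*

The reason is that $k$ indices cannot reveal all $k+1$ keys, so they expose only a bounded part of an infinite list. Appendix B proves this and derives Theorem 4.

## VI. Related Work

Quantifier-free interpolation is known to fail for arrays [3], [4] and for LIA with uninterpreted symbols [5]. Example (2) is a variant of the example in [3]. Interpolation can be restored by adding division [5] or *diff* functions [6], [7], [8]. Those results concern whole theories, whereas we decide individual instances in the unextended language. Our third condition on obstructions is related to the finite-difference relation used for amalgamation in [6].

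Jhala and McMillan [15] search an increasing sequence of restricted interpolation languages. Such a search finds a proof when the languages contain one, but does not establish absence. Theorem 1 supplies a stopping bound for recursion-free systems over ARR+LIA. Interpolant existence has been studied for modal logics and first-order fragments [16], [17], where absence is also witnessed by indistinguishable models. The abstraction in Lemma 2 is close to the reductions to array-free clauses in [18], [19].

Quic3 [9] ensures progress for transition systems by learning quantified lemmas, without deciding whether they are necessary. For relational transition systems, Karbyshev et al. [20] can certify the absence of universal invariants, and Padon et al. [21] study the decidability of inferring them. Validity in Presburger arithmetic with unary predicates is $\Pi^1_1$-complete [22] (see also [23]). That concerns checking a given formula. Theorem 4 must also exclude every other solution of a safe system, which is the purpose of Lemma 7.

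## VII. Conclusion and Future Work

For recursion-free CHCs over integers and integer arrays, the need for quantifiers is decidable and has finite certificates. Whether a fixed positive number of universal quantifiers suffices is $\Pi^1_1$-complete. We leave open the case of one quantifier and a single interpolation pair. We have not treated nested arrays, and we have not implemented Solve.

## Appendix A. Proofs of Statements about Lift and Solve

**Proof of Lemma 1.** Split each atom containing $\mathit{wr}(a,i,v)[j]$ on whether $i=j$. Each resulting atom has fewer writes, so the process terminates. What remains are atoms over write-free integer terms, and equalities between chains of writes with write-free indices and values.

Let $V$ contain all indices of the remaining reads and writes. The $V$-observation determines all integer terms that occur. An equality between chains of writes over $a$ and $b$ holds exactly when $a=_Vb$ and the two chains agree at every $t\in V$. This is determined as well.

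Given a quantifier-free solution, choose such a vocabulary for each predicate. In a $V$-run, induction from the leaves shows that every callee state, and hence every caller state, satisfies the formula of its predicate. The query at the root would then be violated. ∎

**Proof of Lemma 2.** Replace each predicate by one over its observations, coding truth values by $0$ and $1$. The new constraint of a clause says that some assignment satisfies the old constraint and gives the atoms the specified observations. The counterexamples of the new system correspond to the $V$-runs.

Each new constraint is existential and has only integer free variables. Write it as a disjunction of cubes. In each cube, introduce an existential integer $v_{a,i}$ for every array $a$ and index variable $i$, and make three changes:

- Replace $v=a[i]$ by $v=v_{a,i}$.
- Add $i=j\Rightarrow v_{a,i}=v_{a,j}$ for all $a,i,j$.
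- Replace $a=_{\bar\imath}b$ by the implications $j\notin\bar\imath\Rightarrow v_{a,j}=v_{b,j}$, for all index variables $j$.

The result is equivalent, since any solution extends to arrays that are $0$ at all other addresses.

We now have a recursion-free system over LIA. Compute the least interpretation satisfying its non-query clauses, bottom-up, by Presburger quantifier elimination. If a query is violated, trace back a counterexample and recover the arrays as above. Otherwise substitute the observations into the computed formulas, splitting cases on the partial equalities. This gives a quantifier-free solution. ∎

**Proof of Lemma 3.** Fix an obstruction and $V$. Let $F$ be a finite set of forms that contains

- $0$ and the values of all integer variables;
- every address at which an array is non-zero, and the value there;
- the symbolic values of the terms of $V$ in both states of every edge.

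Finitely many hyperplanes cannot cover $\mathbb N^d$. Hence evaluation at some point of $\mathbb N^d$ gives a homomorphism $h:\Lambda\to\mathbb Z$ that fixes $\mathbb Z$ and is injective on $F$. Replace each integer value $f$ by $h(f)$. Replace each array $a$ by $a^h$, where $a^h(h(f))=h(a(f))$ for $f\in F$, and $a^h$ is $0$ elsewhere. By injectivity, for every $X\subseteq F$,

$$a^h,b^h\text{ agree outside }h(X)\iff a,b\text{ agree outside }X.\tag{3}$$

The reads of the cubes hold by construction, and their partial equalities hold by (3). Their inequalities hold because coefficients and parameters are non-negative. So we have a valuation.

Consider an edge with scope $G$. By conditions 1 and 2 and induction, each $t\in V$ has the same symbolic value $f_t\in G$ in both states, and its concrete value is $h(f_t)$. So the integer arguments and the observed reads agree.

Let $X=\{f_t:t\in V\}$. By (3), the concrete partial equality $a=_Vb$ holds exactly when the symbolic arrays agree both outside $G$ and on $G\setminus X$. By conditions 3 and 2, respectively, each of these properties holds in both states or in neither. ∎

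**Proof of Lemma 4.** Add the sign constraints of an orthant containing $z$, so that the polyhedron is pointed. By the theorems of Minkowski and Carathéodory, $z=u+\sum_{l\le d}\nu_l\pi_l$. Here $u$ is a convex combination of vertices, $d\le q$, $\nu_l\ge0$, and the $\pi_l$ are integer generators of extreme rays. Linear programming finds such a decomposition. By Cramer's rule the vertices have polynomial size, and the $\pi_l$ can be chosen of polynomial size.

Put $\mu_l=\lfloor\nu_l\rfloor$ and $\beta=z-\sum\mu_l\pi_l$, which is integral. Since $\beta=u+\sum(\nu_l-\mu_l)\pi_l$, it lies in the polyhedron and has polynomial size. ∎

**Proof of Lemma 5.** Evaluating $\hat y$ at $\lambda=\mu$ gives $M(y)$. Each equation in $S$ holds for $\beta$ and for every $\pi_l$. Therefore

$$\hat y=\hat y'\iff M(y)=M(y')\qquad(y,y'\in Y).\tag{4}$$

By (4), the arrays in line 5 are well defined and satisfy the reads. The inequalities hold coefficientwise by Lemma 4. Suppose a cube contains $a=_{\bar\imath}b$. Then $a\sim b$, so $\hat a(\omega)=\hat b(\omega)$. By (4), $\hat a$ and $\hat b$ also agree at every $\hat\jmath$ other than the forms of $\bar\imath$. Thus $\hat M$ is a symbolic valuation.

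The system $S$ has size polynomial in $n$. The size bounds follow from Lemma 4 and the running time of Names.

Now fix an edge $e$ whose states have the same $W_e$-observation, and let $G$ be the scope of $\sigma_e$. No integer value or array value involves $\omega$, so $\omega\notin G$. Let $I$ be the set of integer variables $i$ of $T$ with $\hat\imath\in G$. Then $W_e=\{t_{\hat\imath}:i\in I\}$.

Evaluate the linear identities found by Names at $\mu$. By induction on the order in which they were found, $t_{\hat\imath}$ has value $M(i)$ in the concrete caller state. As the observations agree, it has the same value in the callee state. We check the three conditions.

1. The integer arguments agree in $M$, so they agree in $\hat M$ by (4).
2. Corresponding arrays agree in $M$ at $M(i)$ for $i\in I$. By (4), they agree in $\hat M$ at $\hat\imath$. At all other points of $G$ both are $0$.
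3. Let $a,b$ be arrays of one of the two states. Then $\hat a,\hat b$ agree outside $G$ exactly when $a\sim b$ and $\hat v_{a,i}=\hat v_{b,i}$ for all $i\notin I$. By (4), this says that $M(a),M(b)$ agree outside $M(I)$, that is, $a=_{W_e}b$. This is part of the observation, so it has the same truth value in both states. ∎

**Proof of Theorem 1.** Statement 1 implies statement 2 by Lemmas 1 and 3, and 2 implies 3 trivially.

Suppose $M$ is a $V_n$-run, and apply Lift. Every $W_e$ is contained in $V_n$, so the $W_e$-observations agree. Lemma 5 then gives an obstruction of size at most $\rho(n)$. Hence 3 implies 4. Finally, 4 implies 1 by Lemma 2. ∎

**Proof of Theorem 2.** Derivations of a recursion-free system have at most exponential size, and polynomial size if the system is linear. To show that there is no quantifier-free solution, guess a derivation and a symbolic valuation of size at most $\rho(n)$. The three conditions need checking only at addresses where some array is non-zero, and Names decides which of these lie in each scope. The check takes time polynomial in $n$. This proves the upper bounds.

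For the lower bounds, let $\mathcal D$ be an array-free recursion-free system. Take (2) with $\gamma$ equal to $0\le i\le x$ and with fresh variables. Add its first clause to $\mathcal D$, and conjoin the body of its query to every query of $\mathcal D$. The result is safe because (2) is safe.

If $\mathcal D$ is safe, quantifier elimination gives it a quantifier-free solution, which extends by $\mathit{Clr}=\top$. Otherwise, a counterexample of $\mathcal D$, read as constant forms, combines with the obstruction of (2) into an obstruction.

Safety of $\mathcal D$ is coNEXPTIME-hard [12]. If $\mathcal D$ is a single query without predicates, its safety is coNP-hard and the result is an interpolation pair. ∎

**Proof of Theorem 3.** By Lemma 5, we always have $V\subseteq V_n$. If all $W_e$ are already contained in $V$, their observations agree and line 4 returns. So each execution of line 5 adds a term of $V_n$. The answers are correct by Lemma 2 and Theorem 1. ∎

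## Appendix B. Proofs of Statements about Universal Solutions

**Proof of Lemma 6.** Assume $\forall v\cdot H(v)$, and let $\mathit{mark}(v)=p>0$ and $\mathit{mark}(s)=-p$. Then $H(s)$ gives $p\ne q$ and $s=\mathit{key}[p]$, so $H(v)$ gives $\mathit{Next}(s,v)$.

In a lawful armed state, choose one key for each phase $1,\dots,m$. Start at a node with mark $1$ and contents $\bar u_0$, and apply $L$ repeatedly with these keys. The marks stay in $1,\dots,m$, so we obtain an execution. Its clock increases, so its nodes are distinct. Infinitely many cells are therefore marked, and the state is not $K$-bounded. ∎

**Proof of Lemma 7.** Let the formula be $\forall\bar\imath\cdot\psi$, and put $m=k+1$. By Lemma 1, choose a vocabulary $V$ that determines $\psi$, treating $\bar\imath$ as integer parameters. Fix an execution $\bar u_0,\bar u_1,\dots$ whose entries are powers of two.

*Step 1: independent addresses.* The *weight* of an integer is the least number of summands $\pm2^e$, with $e\ge0$, that add up to it. Weight is subadditive. Call a sequence of integers *$C$-independent* if every nontrivial integer combination of its members, with absolute coefficients summing to at most $C$, has weight greater than $C$.

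Infinite $C$-independent sequences exist for every $C$. The next member $g$ must make $cg+u$ have weight greater than $C$, for finitely many pairs $(c,u)$ with $0<|c|\le C$. Modulo $2^e$, the integers of weight at most $C$ occupy at most $(2e+1)^C$ residues. So each pair excludes at most $C(2e+1)^C$ residues of $g$. For large $e$, some residue remains.

Choose a $C$-independent sequence $s_1,\dots,s_m,v_0,v_1,\dots$. The constant $C\ge4$ is specified in Step 2 and depends only on $V$ and $k$. Put $p(j)=1+(j\bmod m)$. The addresses $s_p$, $v_j$ and $s_{p(j)}+v_j$ are pairwise distinct, and we call them *special*. Define a state $\sigma$ by

$$a[s_p]=-p,\qquad a[v_j]=p(j),\qquad\bar c[v_j]=\bar u_j,\qquad\mathit{nx}[s_{p(j)}+v_j]=v_{j+1},$$

with all other array entries, including all of $b$, equal to $0$. This state is armed.

Fix any $\bar\imath\in\mathbb Z^k$. It suffices to find a $K$-bounded state $\sigma'$ such that $(\sigma,\bar\imath)$ and $(\sigma',\bar\imath)$ have the same $V$-observation.

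*Step 2: a dimension bound.* Let $D$ be the set of values of the terms of $V$ in $(\sigma,\bar\imath)$, and put

$$J=\{j:s_{p(j)}+v_j\in D\},\qquad Z=\{j:v_j\in D\}.$$

A read at an address in $D$ returns an integer in $[-m,m]$, a power of two, or some $v_{j+1}$ with $j\in J$. By (1), the value of each $t\in V$ is therefore

$$\alpha_t\cdot\bar\imath+\sum_{j\in J}d_{t,j}v_{j+1}+r_t,$$

where $\alpha_t\in\mathbb Z^k$ is the coefficient vector of $\bar\imath$ in $t$. Both $\sum_j|d_{t,j}|$ and the weight of $r_t$ are bounded by a constant $C_0$ that depends only on $V$ and $k$.

Any $k+1$ of the vectors $\alpha_t$ satisfy a nontrivial integer relation. As $V$ is finite, its absolute coefficients can be taken to sum to at most a constant $C_1$. Set $C=\max(4,C_1(C_0+2))$.

Let $E$ be the rational vector space with the *symbols* $s_p,v_j$ as a basis, modulo the span of $\{v_{j+1}:j\in J\}$. Let $U\subseteq E$ be spanned by the special addresses in $D$. We claim that $\dim U\le k$.

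Take $k+1$ special addresses $w_0,\dots,w_k$ in $D$, which are the values of terms $t_0,\dots,t_k$. Choose a relation $\sum_l\mu_l\alpha_{t_l}=0$ as above. Then

$$\sum_l\mu_lw_l-\sum_l\sum_{j\in J}\mu_ld_{t_l,j}v_{j+1}=\sum_l\mu_lr_{t_l}.$$

The right side has weight at most $C$. The left side is a combination of the $s_p$ and $v_j$ whose absolute coefficients sum to at most $C$. By independence it is the trivial combination. Hence $\sum_l\mu_lw_l=0$ in $E$, which proves the claim.

*Step 3: few nodes are observed.* The $k+1$ vectors $s_p$ are independent in $E$, so some $s_q$ is not in $U$. In particular $s_q\notin D$.

Call $r\in Z\cup J$ a *root* if $r-1\notin J$. For each root $r$, the space $U$ contains $v_r$ or $s_{p(r)}+v_r$. These vectors are independent in $E$, because the symbols $v_r$ are not factored out. So there are at most $k$ roots.

For each $j\in Z$, there is a root $r\le j$ with $r,\dots,j-1\in J$. If $r<l<j$, then $v_l=0$ in $E$ and $s_{p(l)}+v_l\in U$, so $p(l)\ne q$. Any $m$ consecutive indices include one of phase $q$, and hence $j\le r+m$. Thus $|Z|\le k(m+1)=m^2-1$.

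*Step 4: erasing the rest.* Choose $j^*\notin Z$. For each $j\in Z\cup\{j^*\}$, take the interval from $j$ to the first $l\ge j$ with $p(l)=q$. Let $Z'$ be the union of these intervals, so that $|Z'|\le m^3$. Obtain $\sigma'$ from $\sigma$ by setting $a$ to $0$ at $s_q$ and at every $v_j$ with $j\notin Z'$.

At most $m^3+m=K$ cells of $\sigma'$ are marked. If $j\in Z'$ and $p(j)\ne q$, then $j+1\in Z'$. So $H$ holds everywhere, with this $q$ and $\mathit{key}[p]=s_p$. Hence $\sigma'$ is $K$-bounded.

We changed only $a$, and only outside $D$. By induction, all terms of $V$ and all observed reads keep their values. Partial equalities between $a$ and another array are false in both states, as the following addresses outside $D$ show:

- In both states, $a$ differs from $b$ and from $\mathit{nx}$ at $v_{j^*}$.
- In $\sigma$, it differs from each array of $\bar c$ at $s_q$.
- In $\sigma'$, it differs from each array of $\bar c$ at any $v_j$ with $j\notin Z'$.

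The other partial equalities are unaffected, so the observations agree. ∎

**Proof of Theorem 4.** That given formulas form a solution is a statement with universal array quantifiers followed by integer quantifiers, so it is $\Pi^1_1$. This class is closed under existential number quantifiers, which gives the upper bounds. For hardness, we construct safe systems that have a solution of the required form exactly when there is no execution.

(a) Take $K$ from Lemma 7, and consider the pair over $\bar z$ with

$$A\equiv a=_{j_1,\dots,j_K}b\land\bigwedge_{l=1}^KH(j_l),$$

$$B\equiv m=k+1\land\bigwedge_{p=1}^{k+1}\mathit{mark}(s_p)=-p\land\mathit{mark}(v)=1\land\bar c[v]=\bar u_0.$$

Since $H$ holds at unmarked cells, $A$ projects to the $K$-bounded states. The formula $B$ projects to the armed states with $m=k+1$. By Lemma 6 the pair is safe, and $\forall s,v\cdot L(s,v)$ solves it if there is no execution. If there is an execution, Lemma 7 excludes every $\forall^k$ solution.

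(b) Take $A$ and $B$ from (a) for $k=2$. With a fresh variable $s$, use

$$P(s,\bar z)\gets A\qquad\bot\gets P(s_1,\bar z),P(s_2,\bar z),P(s_3,\bar z),B.$$

This system is safe. If there is no execution, $\forall v\cdot L(s,v)$ solves it, because the proof of Lemma 6 uses only one key per phase. Conversely, if $\forall i\cdot\psi(s,\bar z,i)$ solves it, then $\forall s,i\cdot\psi$ solves the pair in (a). So there is no execution.

(c) Let $\bar z'$ and $H'$ be $\bar z$ and $H$ with $a'$ in place of $a$. Use the linear system

$$\begin{aligned}
R(\bar z,\mathit{key},q)&\gets a=b\\
R(\bar z',\mathit{key},q)&\gets R(\bar z,\mathit{key},q),\ \mathit{mark}(i)=0,\ a'=\mathit{wr}(a,i,w),\ H'(i)\\
P(\bar z)&\gets R(\bar z,\mathit{key},q)\\
Q(\bar z,g,0)&\gets P(\bar z)\\
Q(\bar z,g,p+1)&\gets Q(\bar z,g,p),\ \mathit{mark}(g[p+1])=-(p+1)\\
\bot&\gets Q(\bar z,g,m),\ m\ge1,\ \mathit{mark}(v)=1,\ \bar c[v]=\bar u_0.
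\end{aligned}$$

The first clause establishes $\forall v\cdot H(v)$. The second preserves it, because it changes only an unmarked cell, whereas every successor required by $H$ is marked. So every state derived for $P$ is $K$-bounded for some $K$. Conversely, every $K$-bounded state is derived for $P$, by marking its cells in order of decreasing clock value.

The last three clauses derive $\bot$ from $P(\bar z)$ exactly when $\bar z$ is armed. By Lemma 6, the system is safe.

If there is no execution, a universal solution is

$$R\equiv\forall v\cdot H(v),\qquad P\equiv\forall s,v\cdot L(s,v),$$

$$Q\equiv\forall s,v\cdot L(s,v)\land\big(1\le s\le p\Rightarrow\mathit{mark}(g[s])=-s\big).$$

Suppose instead that there is an execution and a $\forall^k$ solution, where we may take $k\ge1$. Its formula for $P$ holds in all $K$-bounded states, for every $K$. By Lemma 7 it holds in an armed state, from which the last three clauses derive $\bot$. This is a contradiction. ∎
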